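# Sharp Lower Bounds for L¹ Approximation by Sigmoidal Neural Networks with Unrestricted Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montaña and Borges proposed to bound the distance from a compact set $K\subset L^1([0,1]^s)$ to the networks with $n$ sigmoidal neurons by an invariant that records $m$ independent oscillations of $K$. Their counting argument needs $m$ to be at least of order $n^2s^2$. We prove such a bound, up to an additive error $\eta$, for $m$ of order $ns\log(ns/\eta)$ and with a constant arbitrarily close to 1. In every fixed dimension this order is optimal for $\eta\le1/n$. For functions satisfying a Lipschitz condition of order $\alpha$, we determine the $L^1$ error up to absolute constants for all $s$ and all $n\le2^{2^s}$. For $\alpha=1$ and wide networks in high dimension, we show that the $L^2$ error is asymptotic to $\sqrt{e/(2\pi s)}\,n^{-1/s}$, and we locate the $L^1$ error within a factor $\sqrt{\pi/2}$. The weights are unrestricted throughout.

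**Key words:** Sigmoidal Networks, Nonlinear Approximation, Lower Bounds

## 1 Introduction

Networks with one hidden layer of sigmoidal units are dense in the continuous functions on a cube [1], and so are networks with any continuous non-polynomial activation [2]. Density leaves open the *complexity problem*: how many neurons are needed to approximate every member of a given class to a given accuracy?

Barron [3] gave upper bounds under a condition on the Fourier transform. For functions of $s$ variables with $r$ derivatives, Mhaskar [4] obtained the error $O(n^{-r/s})$ with $n$ neurons. This is optimal if the parameters depend continuously on the target [5]. Without that requirement, the best lower bound we know for the logistic sigmoid is $c\,(n\log n)^{-r/s}$, due to Maiorov and Meir [6] (see also [7]). The constants in these results depend on $s$.

Less is known for general compact sets $K\subset L^1$. Following a scheme of Warren [9], Montaña and Borges [8] state that the error is at least $\frac mp\,j(K,m)$. Here $p$ is a constant, $j(K,m)$ measures the oscillations of $K$, and $m$ exceeds a polynomial $g(n,s)$. Their sign count leads to a $g$ of order at least $n^2s^2$. For Lipschitz classes of order $\alpha$ they announce a bound of order $s^{-\alpha}n^{-\alpha/s}$, although the argument sketched there has $g(n,s)$ in place of $n$. Other general lower bounds either restrict the size of the weights [12] or rely on a combinatorial dimension of the networks [10]. The available estimate for the pseudo-dimension is $O(n^4s^2)$ [11].

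The dependence on $s$ has been studied in neighbouring settings. Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis [13] found, up to a constant in the exponent, the number of *random* ReLU features needed to approximate Lipschitz functions on the cube in $L^2$. Like ours, their bounds are governed by the number of lattice points in a ball. Bizeul and Klartag [14] estimated the $L^2$ entropy of Lipschitz functions in high dimension. The recent paper [15] gives matching bounds on the worst-case width of shallow ReLU networks under product distributions.

This paper makes three contributions.

1. We prove the oscillation bound for every compact $K$, with a threshold for $m$ that is nearly linear in the number of parameters. The bound has an exponentially small remainder, and we show that such a remainder is unavoidable.
2. For Lipschitz classes we obtain upper and lower bounds that match up to absolute constants for all $n\le2^{2^s}$. For $e^s\le n\le 2^{2^s}$, the correct factor in front of $n^{-\alpha/s}$ is $s^{-\alpha/2}$ rather than $s^{-\alpha}$.
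3. For $\alpha=1$ we find the exact asymptotic constant in $L^2$ as $s\to\infty$.

We do not remove the factor $(\log n)^{-\alpha/s}$ from the lower bound when $s$ is fixed and $n\to\infty$. In that regime our bound for Lipschitz classes has the order found in [6], and only its dependence on $s$ is new.

Section 2 states the results. Section 3 contains the counting argument on which all the lower bounds rest. Section 4 proves the general theorem and its optimality. Section 5 treats the Lipschitz classes.

## 2 Main Results

Let $Q=[0,1]^s$, with Lebesgue measure $\mu$, and let $\sigma(u)=1/(1+e^{-u})$. The networks with $n$ neurons form the set

$$\Pi_{n,s}=\Big\{x\mapsto\sum_{k=1}^na_k\,\sigma(w_k\cdot x+b_k):\ a_k,b_k\in\mathbb R,\ w_k\in\mathbb R^s\Big\}.$$

For a set $K$ of functions on $Q$, put

$$\varepsilon_{n,s}(K)=\sup_{f\in K}\ \inf_{\Phi\in\Pi_{n,s}}\|f-\Phi\|_1 .$$

Define $\varepsilon^{(2)}_{n,s}(K)$ in the same way with the $L^2$ norm. We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants, whose values may change. Logarithms are natural.

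**Definition 1.** Let $K\subset L^1(Q)$ be nonempty and compact. The number $j(K,m)$ is the supremum of the $\delta\ge0$ for which there are measurable functions $\psi_1,\dots,\psi_m$ such that:

1. $\sum_i|\psi_i|\le1$ on $Q$;
2. for each $\xi\in\{-1,1\}^m$, some $f\in K$ satisfies $\xi_i\int f\psi_i\,d\mu\ge\delta$ for all $i$.

Condition 1 makes $f\mapsto(\int f\psi_i)_i$ a map of norm at most 1 from $L^1$ to $\ell_1^m$. The definition printed in [8] uses point values instead. These cannot bound an $L^1$ distance from below, as a finite family of narrow spikes shows. The application in [8] uses integrals over disjoint cubes, which are a special case of Definition 1.

Set

$$\tau_K(B)=\sup_{f\in K}\big\|(|f|-B)_+\big\|_1,\qquad L(m,\eta)=5n(s+3)\log\frac{16\,nsm}{\eta}.$$

By compactness, $\tau_K(B)\to0$ as $B\to\infty$. If $K$ is uniformly bounded by $B$, then $\tau_K(B)=0$.

**Theorem 1.** *For all $n,s,m\ge1$, every compact $K\subset L^1(Q)$, every $B>0$ and every $\eta\in(0,1]$,*

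$$\varepsilon_{n,s}(K)\ \ge\ \Big(1-\sqrt{2L(m,\eta)/m}\Big)\,m\,j(K,m)-\eta B-\tau_K(B).\tag{1}$$

*In particular, if $K$ is uniformly bounded by 1, then*

$$\varepsilon_{n,s}(K)\ \ge\ \frac m2\,j(K,m)-16\,nsm\,\exp\Big(-\frac{m}{40n(s+3)}\Big).\tag{2}$$

The next statement limits any further improvement.

**Proposition 1.** *There are finite sets $K$, uniformly bounded by 1, with the following properties.*

*(a) Given $n,s,b\ge1$: $\ \varepsilon_{2n,s}(K)=0$ and $m\,j(K,m)\ge2^{-b}$ for $m=nb$.*

*(b) Given $n\ge1$ and $s\ge2$: $\ \varepsilon_{n,s}(K)=0$ and $m\,j(K,m)\ge1/(6s)$ for $m=n(s-1)$.*

*Remark 1.* Take $B=1$, with $\eta=2^{-b-2}$ in (a) and $\eta=1/(24s)$ in (b). An inequality of the form (1) then forces $L\ge9m/32$. So for fixed $s$ and $\eta\le1/n$, the order $n\log(1/\eta)$ of the threshold is optimal, logarithm included. The factor $ns$ is also necessary. Finally, by (a), no threshold depending only on $n$ and $s$ would allow the remainder in (2) to be dropped.

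For $\alpha\in(0,1]$, let $H_{\alpha,s}$ consist of the functions on $Q$ with $|f|\le1$ and $|f(x)-f(y)|\le|x-y|^\alpha$. For $n\ge2$ define

$$\rho(n,s)=\begin{cases}\max\Big\{1,\ \sqrt{\dfrac{\log n}{\log(es/\log n)}}\Big\},&\log n\le s,\\[2mm] \sqrt s\;n^{1/s},&\log n>s.\end{cases}$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$, $s\ge1$ and $\alpha\in(0,1]$,*

$$c\,\rho(n,s)^{-\alpha}(\log2n)^{-\alpha/s}\ \le\ \varepsilon_{n,s}(H_{\alpha,s})\ \le\ \varepsilon^{(2)}_{n,s}(H_{\alpha,s})\ \le\ C\,\rho(n,s)^{-\alpha}.$$

*If $n\le2^{2^s}$, then $(\log2n)^{1/s}\le3$, so both errors have the exact order $\rho(n,s)^{-\alpha}$.*

**Theorem 3.** *Let $s\to\infty$, and let $n=n(s)$ satisfy $(\log n)/s\to\infty$ and $(\log\log n)/s\to0$. Then*

$$\sqrt s\;n^{1/s}\,\varepsilon^{(2)}_{n,s}(H_{1,s})\longrightarrow\sqrt{\frac e{2\pi}}=0.657\ldots$$

*Every limit point of $\sqrt s\,n^{1/s}\varepsilon_{n,s}(H_{1,s})$ lies between $\sqrt e/\pi=0.524\ldots$ and $\sqrt{e/(2\pi)}$.*

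*Remark 2.* Let $n^*$ be the least number of neurons that approximates $H_{\alpha,s}$ within $\epsilon$ in $L^1$, and put $M=\epsilon^{-1/\alpha}/\sqrt s$. Theorem 2 gives

$$\frac{(c_\alpha M)^s}{\log M}\le n^*\le(C_\alpha M)^s\qquad(M\ge C_\alpha),$$

with constants that depend only on $\alpha$.

## 3 Partitioning the parameter space

On an integer grid, a logistic network is a rational function of the exponentials of its weights. This observation is due to Bartlett and Williamson [16], and grids also underlie [6] and [7]. A fixed grid, however, says nothing about integrals against arbitrary measurable functions.

We use a random arithmetic progression modulo 1 instead. It keeps the rational structure. Its points are also pairwise independent, as in the two-point sampling of Chor and Goldreich [17], and this suffices to estimate any $m$ integrals.

### 3.1 Counting sign assignments along a progression

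We need Warren's theorem in the form that allows zero signs.

**Theorem 4** ([9], [18]). *If $M\ge v$, then $M$ real polynomials of degree at most $d\ge1$ in $v$ variables take at most $(8edM/v)^v$ sign vectors in $\{-1,0,1\}^M$.*

By repeating polynomials if necessary, we get the bound $(8edM)^v$ for every $M\ge1$.

**Lemma 1.** *Fix $y,z\in[0,1)^s$, and let $x_t\in[0,1)^s$ be $y+tz$ reduced modulo 1, for $0\le t<q$. Fix real numbers $\gamma_1,\dots,\gamma_h$. As $\Phi$ ranges over $\Pi_{n,s}$, the array $\big(\operatorname{sign}(\Phi(x_t)-\gamma_l)\big)_{t,l}$ takes at most*

$$\big(8e\,n(s+1)q^2h\big)^{n(s+3)}$$

*values.*

*Proof.* Write $x_t=y+tz-\nu_t$, where $\nu_t\in\{0,\dots,t\}^s$. Introduce the variables

$$A_k=e^{-w_k\cdot y-b_k},\qquad Z_k=e^{-w_k\cdot z},\qquad U_{ki}=e^{w_{ki}}.$$

Together with the $a_k$, these are $n(s+3)$ variables. We have

$$\Phi(x_t)=\sum_{k=1}^n\frac{a_k}{1+M_{kt}},\qquad M_{kt}=A_kZ_k^{\,t}\prod_{i=1}^sU_{ki}^{\nu_{ti}}.$$

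Each monomial $M_{kt}$ is positive and has degree at most $(s+1)q$. Hence $\Phi(x_t)-\gamma_l$ has the sign of $(\Phi(x_t)-\gamma_l)\prod_k(1+M_{kt})$, which is a polynomial of degree at most $n(s+1)q$. Apply Theorem 4 to these $qh$ polynomials. ∎

### 3.2 From sign assignments to integrals

Let $T_Bu=\max\{-B,\min\{u,B\}\}$ and $T=T_1$. Since $\Pi_{n,s}$ is closed under scalar multiplication, $T_B\Phi=B\,T(\Phi/B)$ with $\Phi/B\in\Pi_{n,s}$.

**Proposition 2.** *Let $P$ be the orthogonal projection onto a subspace of $L^2(Q)$ of dimension at most $m$, and let $\eta\in(0,1]$. The set $\{PT\Phi:\Phi\in\Pi_{n,s}\}$ contains an $\eta$-net of itself, in the $L^2$ norm, with at most $e^{L(m,\eta)}$ elements.*

*Proof.* Let $u(x)$ be the vector of values at $x$ of an orthonormal basis of the subspace, using Borel representatives. Then $\int|u|^2\le m$. The coordinate vector of $PT\Phi$ is $I(\Phi)=\int u\,T\Phi$.

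Suppose that $\Phi_1,\dots,\Phi_M$ satisfy $|I(\Phi_i)-I(\Phi_l)|>\eta$ for $i\ne l$. It suffices to prove $M\le e^{L(m,\eta)}$, because a maximal family of this kind gives a net.

Put $p=\lceil4/\eta\rceil$, $q=\lceil32m/\eta^2\rceil$ and $S(a)=\lfloor p\,Ta\rfloor/p$. Then $|S|\le1$ and $|S-T|\le\eta/4$. The value $S(a)$ is determined by the signs of the $2p$ numbers $a-l/p$, $-p<l\le p$.

Choose $y,z$ independently and uniformly in $[0,1)^s$, and form the points $x_t$ of Lemma 1. For $t\ne t'$, the map $(y,z)\mapsto(x_t,x_{t'})$ is a surjective endomorphism of the torus $\mathbb R^{2s}/\mathbb Z^{2s}$, so it preserves Haar measure. Thus the $x_t$ are uniform and pairwise independent. Define

$$\widehat I(\Phi)=\frac1q\sum_{t=0}^{q-1}S(\Phi(x_t))\,u(x_t).$$

Bessel's inequality gives $|\mathbb E\widehat I(\Phi)-I(\Phi)|\le\eta/4$. Pairwise independence gives

$$\mathbb E\big|\widehat I(\Phi)-\mathbb E\widehat I(\Phi)\big|^2\le m/q\le\eta^2/32.$$

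By Chebyshev's inequality, each fixed $\Phi$ satisfies $|\widehat I(\Phi)-I(\Phi)|\le\eta/2$ with probability at least $1/2$.

Consequently, for some choice of $(y,z)$, this inequality holds for at least $M/2$ of the $\Phi_i$. These networks have distinct vectors $\widehat I(\Phi_i)$, and therefore distinct sequences $(S(\Phi_i(x_t)))_t$. Lemma 1 with $h=2p$ yields

$$M\le2\big(16e\,n(s+1)q^2p\big)^{n(s+3)}\le\big(10^6\,ns\,m^2\eta^{-5}\big)^{n(s+3)}\le\Big(\frac{16\,nsm}\eta\Big)^{5n(s+3)}.$$

Here we used $s+1\le2s$, $q\le33m/\eta^2$, $p\le5/\eta$ and $10^6<16^5$. ∎

## 4 Lower bounds for $\varepsilon_{n,s}(K)$

We use a standard maximal inequality [19, Section 2.5]. If $X_1,\dots,X_M$ satisfy $\mathbb Ee^{\lambda X_i}\le e^{\lambda^2a^2/2}$ for all $\lambda>0$, then

$$\mathbb E\max_iX_i\le a\sqrt{2\log M}.\tag{3}$$

*Proof of Theorem 1.* Write $L=L(m,\eta)$. We may assume that $j(K,m)>0$. Let $0<\delta<j(K,m)$, and take $\psi_1,\dots,\psi_m$ as in Definition 1. Let $P$ be the projection onto their span. For $g\in L^2$,

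$$\sum_i\Big|\int g\psi_i\Big|=\sum_i\Big|\int(Pg)\psi_i\Big|\le\|Pg\|_1\le\|Pg\|_2 .$$

So Proposition 2 provides a set $\mathcal V\subset\mathbb R^m$ with $|\mathcal V|\le e^L$ such that every vector $(\int\psi_i\,T_B\Phi)_i$ lies within $\eta B$ of $\mathcal V$ in the $\ell_1$ norm.

For uniformly random signs $\xi_i$, the sums $\sum_i\xi_iT_\delta v_i$, $v\in\mathcal V$, satisfy the hypothesis of (3) with $a=\delta\sqrt m$. Hence there is a sign vector $\xi$ such that

$$\sum_i\xi_i\,T_\delta v_i\le\delta\sqrt{2mL}\qquad\text{for all }v\in\mathcal V.$$

Choose $f\in K$ with $\xi_i\int f\psi_i\ge\delta$ for all $i$. Given $\Phi$, let $v\in\mathcal V$ be the corresponding point. Truncation is 1-Lipschitz, so

$$\begin{aligned}\|f-\Phi\|_1&\ge\|T_Bf-T_B\Phi\|_1\ge\|f-T_B\Phi\|_1-\tau_K(B)\\&\ge\sum_i\Big|\int f\psi_i-v_i\Big|-\eta B-\tau_K(B).\end{aligned}$$

Applying $T_\delta$ to both terms of each difference gives

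$$\sum_i\Big|\int f\psi_i-v_i\Big|\ge\sum_i|\xi_i\delta-T_\delta v_i|=\sum_i(\delta-\xi_iT_\delta v_i)\ge m\delta\Big(1-\sqrt{2L/m}\Big).$$

Letting $\delta\uparrow j(K,m)$ proves (1).

For (2), take $B=1$ and let $\eta$ be the remainder in (2), so that $L=m/8$. If this $\eta$ exceeds 1, then (2) is trivial, because $m\,j(K,m)\le1$. ∎

*Proof of Proposition 1.* The indicator of a half-space is an $L^1$ limit of single neurons. Let $J_k=\{x\in Q:(k-1)/n\le x_1<k/n\}$ for $1\le k\le n$.

(a) Cut each $J_k$ into $2^b$ equal parallel slabs $J_{k,\xi}$, indexed by $\xi\in\{-1,1\}^b$. Put

$$\psi_{kl}=\frac1b\sum_\xi\xi_l\mathbf 1_{J_{k,\xi}},\qquad1\le l\le b.$$

These $nb$ functions satisfy condition 1 of Definition 1. Let $K$ consist of all functions $f=\sum_k\mathbf 1_{J_{k,\xi^{(k)}}}$. Each is a limit of networks with $2n$ neurons, and $\int f\psi_{kl}=\xi^{(k)}_l2^{-b}/(nb)$.

(b) For each choice of $\theta_{ki}=\pm1/(ns)$, with $1\le k\le n$ and $2\le i\le s$, put

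$$h_k(x)=\frac{k-1/2}n+\sum_{i=2}^s\theta_{ki}\Big(x_i-\frac12\Big),\qquad f=\sum_{k=1}^n(-1)^k\mathbf 1_{\{x_1>h_k(x)\}}.$$

Let $K$ be the set of these functions. Within $Q$, the hyperplane $x_1=h_k(x)$ stays in $J_k$. Thus $f$ takes only the values $0$ and $-1$, and only its $k$-th summand is nonconstant on $J_k$. The functions $\psi_{ki}=\mathbf 1_{J_k}(2x_i-1)/(s-1)$ satisfy condition 1, and

$$\int f\psi_{ki}=\frac{(-1)^{k+1}\theta_{ki}}{6(s-1)}.$$

All sign vectors therefore occur with $\delta=1/(6ns(s-1))$, and $m\delta=1/(6s)$. ∎

## 5 Approximation of Lipschitz classes in the $L^1$ and $L^2$ norms

Let $N(R)$ be the number of $k\in\mathbb Z^s$ with $|k|\le R$, and let $v_s$ be the volume of the unit ball of $\mathbb R^s$. Placing a unit cube around each lattice point shows that

$$v_s\big(R-\tfrac12\sqrt s\big)_+^s\le N(R)\le v_s\big(R+\tfrac12\sqrt s\big)^s.\tag{4}$$

We also use the standard facts

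$$2\le\sqrt s\,v_s^{1/s}\le\sqrt{2\pi e},\qquad\lim_{s\to\infty}\sqrt s\,v_s^{1/s}=\sqrt{2\pi e},\qquad v_{s-1}\le s\,v_s.\tag{5}$$

### 5.1 Functions that are hard to approximate

Bumps on small cubes, as used in [8], lose a factor $s^{\alpha/2}$. We use a random trigonometric polynomial, modified on a small set to make it Lipschitz. Random polynomials serve a related purpose in [14]. The modification rests on a dimension-free inequality of Plancherel–Pólya type.

Let $V_R$ be the space of real trigonometric polynomials $\sum_{|k|\le R}c_ke^{2\pi ik\cdot x}$. Its dimension is $N(R)$.

**Lemma 2.** *Let $F\in V_R$ and $F^*(x)=\sup_{|h|\le r}|F(x+h)|$. Then $\|F^*\|_2\le e^{2\pi Rr}\|F\|_2$.*

*Proof.* Put $D_l=\big(\sum_{i_1,\dots,i_l}|\partial_{i_1}\cdots\partial_{i_l}F|^2\big)^{1/2}$. Taylor's formula and the Cauchy–Schwarz inequality give $F^*\le\sum_{l\ge0}r^lD_l/l!$. Parseval's identity gives $\|D_l\|_2\le(2\pi R)^l\|F\|_2$. Sum over $l$. ∎

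**Proposition 3.** *Let $R\ge1$, $\omega=2\pi R$, $\kappa>1$, $0<\gamma\le A$ and $\eta\in(0,1]$. Let $K$ be the class of $\kappa\omega$-Lipschitz functions on $Q$ bounded by $A$. Put $L=L(N(R/\eta),\eta)$, and let $Z$ be a standard normal variable. Then*

$$\min\big\{\gamma\,\varepsilon_{n,s}(K),\ \varepsilon^{(2)}_{n,s}(K)\big\}\ \ge\ \mathbb E[T_\gamma Z\;T_AZ]-\frac{4A^2e^{8A}}{s(\kappa^2-1)^2}-A\Big(\sqrt{\frac{2L}{N(R)}}+2\eta\Big).$$

*Proof.* Let $m=N(R)$, and let $u_1,\dots,u_m$ be an orthonormal basis of $V_R$. Set $G=m^{-1/2}\sum_ig_iu_i$, where the $g_i$ are independent standard normal variables. The covariance of $G$ is

$$\mathbb E\,G(x)G(y)=\frac1m\sum_{|k|\le R}\cos\big(2\pi k\cdot(x-y)\big).$$

So each $G(x)$ is standard normal, and $\mathbb E\|G\|_2\le1$. The set of frequencies is invariant under permutations and sign changes of the coordinates. Hence $\nabla G(x)$ is normal with covariance $\beta I$, where $s\beta\le\omega^2$.

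*Step 1: a Lipschitz modification of $G$.* The function $F=|\nabla G|^2-s\beta$ lies in $V_{2R}$, and

$$\mathbb E\|F\|_2^2=2s\beta^2\le2\omega^4/s.$$

Form $F^*$ with $r=2A/\omega$, and let $E=\{x\in Q:F^*(x)>(\kappa^2-1)\omega^2\}$. Lemma 2 and Markov's inequality give

$$\mathbb E\,\mu(E)\le\frac{2e^{8A}}{s(\kappa^2-1)^2}.\tag{6}$$

Let $x,y\in Q\setminus E$. If $|x-y|\le r$, then $|\nabla G|\le\kappa\omega$ on the segment joining them. If $|x-y|>r$, then $|T_AG(x)-T_AG(y)|\le2A\le\omega|x-y|$. So $T_AG$ is $\kappa\omega$-Lipschitz on $Q\setminus E$. McShane's extension theorem [20], followed by truncation, gives an $f\in K$ that equals $T_AG$ outside $E$.

*Step 2: truncated networks correlate weakly with $h=T_\gamma G$.* Let $P$ be the projection onto $V_{R/\eta}$. The function $h$ is periodic and Lipschitz, with $|\nabla h|\le|\nabla G|$ almost everywhere. Hence

$$\|h-Ph\|_2\le\frac\eta\omega\|\nabla G\|_2\le\eta\|G\|_2.$$

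Let $\mathcal V$ be the net of Proposition 2 for $P$. Its elements have $L^2$ norm at most 1. For every network $\Phi$,

$$\langle h,T\Phi\rangle=\langle h,PT\Phi\rangle+\langle h-Ph,T\Phi\rangle\le X:=\max_{v\in\mathcal V}\langle h,v\rangle+2\eta\|G\|_2 .$$

As a function of $(g_1,\dots,g_m)$, each $\langle h,v\rangle$ is odd and $m^{-1/2}$-Lipschitz. A centred $a$-Lipschitz function of a standard Gaussian vector satisfies the hypothesis of (3) [19, Theorem 5.5]. Therefore

$$\mathbb EX\le\sqrt{2L/m}+2\eta.\tag{7}$$

*Step 3: duality.* For every $\Phi$,

$$\langle h,f-T_A\Phi\rangle\ge\langle T_\gamma G,T_AG\rangle-2A^2\mu(E)-AX.$$

Since $|f-T_A\Phi|\le|f-\Phi|$, the left side is at most $\gamma\|f-\Phi\|_1$, and also at most $\|G\|_2\|f-\Phi\|_2$. So for every realization of $G$, the right side is at most $\gamma\,\varepsilon_{n,s}(K)$ and at most $\|G\|_2\,\varepsilon^{(2)}_{n,s}(K)$. Take expectations and use (6) and (7). ∎

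Since $N(R/\eta)\le(3R/\eta)^s$, the number $L$ in Proposition 3 satisfies

$$L\le C_\eta\,ns^2\log(2nR),\tag{8}$$

where $C_\eta$ depends only on $\eta$.

### 5.2 Construction of networks

The first lemma is the finite-difference argument of Mhaskar [4].

**Lemma 3.** *Let $\Lambda\subset\mathbb N_0^s$ be finite and downward closed in the coordinatewise order. Every polynomial with exponents in $\Lambda$ is a uniform limit on $Q$ of networks with $|\Lambda|$ neurons. Every polynomial of degree at most $D$ in a single linear form is a uniform limit of networks with $D+1$ neurons.*

*Proof.* Since $\sigma$ is analytic and not a polynomial, there is a point $b$ at which none of its derivatives vanishes. For $k\in\Lambda$,

$$\partial_w^k\,\sigma(w\cdot x+b)\big|_{w=0}=\sigma^{(k_1+\dots+k_s)}(b)\,x^k.$$

The forward difference quotients with step $\theta$ converge to this derivative uniformly on compact sets as $\theta\to0$. They involve only weights $w\in\theta\Lambda$. This proves the first assertion, and the second is the same argument in one variable. ∎

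**Lemma 4.** *Let $f$ be Lipschitz on $[0,1]^d$ and let $R>0$.*

*(a) The $L^2$ distance from $f$ to the span of $\{y^k:k\in\mathbb N_0^d,\ |k|\le R\}$ is at most $\|\nabla f\|_2/(2R)$.*

*(b) Let $\Gamma$ be the set of pairs $(k,S)$ with $k\in\mathbb Z^d$, $|k|\le R$ and $S\subset\{i:k_i=0\}$. Write $y^S=\prod_{i\in S}y_i$. The $L^2$ distance from $f$ to*

$$Y_R=\operatorname{span}\{y^Se^{2\pi ik\cdot y}:(k,S)\in\Gamma\}$$

*is at most $\|\nabla f\|_2/(2\pi R)$. If $R\ge1$, the coefficients of any $g\in Y_R$ in this basis have modulus at most $(13R)^d\|g\|_2$.*

*Proof.* Let $W_0\subset W_1\subset\cdots$ be finite-dimensional subspaces of $L^2[0,1]$ with dense union. Let $P_l$ be the projection onto $W_l\ominus W_{l-1}$, where $W_{-1}=0$. Suppose that every Lipschitz function $h$ on $[0,1]$ satisfies

$$\sum_ll^2\|P_lh\|_2^2\le a^2\|h'\|_2^2.\tag{9}$$

Applying (9) in each variable and adding, we get

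$$\sum_{l\in\mathbb N_0^d}|l|^2\,\|(P_{l_1}\otimes\dots\otimes P_{l_d})f\|_2^2\le a^2\|\nabla f\|_2^2.$$

So $f$ is within $a\|\nabla f\|_2/R$ of the space $\sum_{|l|\le R}W_{l_1}\otimes\dots\otimes W_{l_d}$.

For (a), let $W_l$ be the polynomials of degree at most $l$. The Legendre differential equation and Bessel's inequality give

$$\sum_ll(l+1)\|P_lh\|_2^2\le\int_0^1y(1-y)|h'(y)|^2\,dy.$$

Thus (9) holds with $a=1/2$.

For (b), let $W_l$ be spanned by $y$ and the functions $e^{2\pi i\nu y}$ with $|\nu|\le l$. Put $h_0=h-(h(1)-h(0))y$. Then $h_0(0)=h_0(1)$, $\|h_0'\|_2\le\|h'\|_2$, and $P_lh_0=P_lh$ for $l\ge1$. Hence

$$\sum_ll^2\|P_lh\|_2^2=\sum_{l\ge1}(2l-1)\operatorname{dist}(h_0,W_{l-1})^2\le\sum_{l\ge1}(2l-1)\sum_{|\nu|\ge l}|\widehat h_0(\nu)|^2=\frac{\|h_0'\|_2^2}{4\pi^2}.$$

Thus (9) holds with $a=1/(2\pi)$.

Finally, let $g=\beta y+\sum_{|\nu|\le R}\beta_\nu e^{2\pi i\nu y}$ and $J=\lfloor R\rfloor+1\le2R$. From $|\widehat g(J)|=|\beta|/(2\pi J)$ we get $|\beta|\le4\pi R\|g\|_2$. Then $|\beta_\nu|\le|\widehat g(\nu)|+|\beta|/2\le(1+2\pi R)\|g\|_2$. Each coefficient functional in one variable therefore has norm at most $13R$. Their tensor products have norm at most $(13R)^d$. ∎

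Part (a) gives the correct order. For the exact constant we use part (b), and we must then spend, on average, only $e^{o(s)}$ neurons per frequency. We achieve this by moving the frequencies slightly, so that they lie on few lines through the origin.

**Proposition 4.** *There is an absolute constant $C$ such that, if $s\ge2$, $R\ge1$ and $n\ge Cs^4\log(2R)\,v_s(R+2\sqrt s)^s$, then*

$$\varepsilon^{(2)}_{n,s}(H_{1,s})\le\frac{e^{1/s}}{2\pi R}+\frac1{sR}.$$

*Proof.* Put $d=s-1$ and $\lambda=1+s^{-2}$, and write $x=(x_1,y)$. Extend $f\in H_{1,s}$ to $\mathbb R^s$ by composing it with the nearest-point projection onto $Q$. The extension is 1-Lipschitz and bounded by 1.

We first count the set $\Gamma$ of Lemma 4. Given $(k,S)\in\Gamma$, add 1 to $k_i$ whenever $k_i>0$ or $i\in S$. This maps $\Gamma$ injectively into the lattice points of norm at most $R+\sqrt d$. By (4) in dimension $d$, and by counting each coordinate separately,

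$$|\Gamma|\le v_d(R+2\sqrt s)^d,\qquad|\Gamma|\le(4R)^d.\tag{10}$$

*Step 1: expansion.* Let $c_0=1$ and $c_t(x_1)=\sqrt2\cos\pi tx_1$ for $t\ge1$. Put $f_t(y)=\int_0^1f(x_1,y)c_t(x_1)\,dx_1$, so that $|f_t|\le1$. Let $\ell_0=1$. For $1\le t\le2R$, choose $\ell_t\in[1,\lambda)$ so that $t\ell_t$ is an integer power of $\lambda$.

Project the function $y\mapsto f_t(\ell_ty)$ orthogonally onto $Y_R$, and let $g_t(y)$ be the value of the projection at $y/\ell_t$. By Lemma 4(b) and a change of variables,

$$\|f_t-g_t\|_{L^2([0,1]^d)}\le\frac\lambda{2\pi R}\|\nabla f_t\|_{L^2([0,\lambda]^d)}.$$

For almost every $y$, Bessel's inequality gives

$$\sum_t\pi^2t^2f_t(y)^2\le\int_0^1|\partial_1f|^2dx_1,\qquad\sum_t|\nabla f_t(y)|^2\le\int_0^1|\nabla_yf|^2dx_1.$$

So the function $g=\sum_{t\le2R}c_t(x_1)g_t(y)$ satisfies

$$\|f-g\|_2^2=\sum_{t>2R}\|f_t\|_2^2+\sum_{t\le2R}\|f_t-g_t\|_2^2\le\frac{\lambda^2}{(2\pi R)^2}\int_{[0,1]\times[0,\lambda]^d}|\nabla f|^2\le\frac{\lambda^{s+1}}{(2\pi R)^2}.$$

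Hence $\|f-g\|_2\le e^{1/s}/(2\pi R)$.

*Step 2: passage to polynomials.* For $\zeta\in\mathbb R^d$, define the linear forms

$$\phi^\pm_{t,\zeta}(x)=\pm\pi tx_1+2\pi\,\zeta\cdot y/\ell_t.$$

The function $g$ is a linear combination of the functions $y^S\exp(i\phi^\pm_{t,k})$, with $t\le2R$ and $(k,S)\in\Gamma$. By Lemma 4(b) and (10), the moduli of the coefficients add up to at most

$$\sqrt2\cdot3R\cdot(4R)^d(13R)^d\le(8R)^{2s}.$$

On $Q$ we have $|\phi^\pm_{t,k}|\le13R\sqrt s$.

Let $E_l$ be the Taylor polynomial of degree $l$ of the exponential function. For real $u$ with $e^2|u|\le l$,

$$|e^{iu}-E_l(iu)|\le\frac{|u|^{l+1}}{(l+1)!}\le e^{-l}.$$

Put $D=\lceil100Rs\rceil$, and replace each $y^S\exp(i\phi^\pm_{t,k})$ by $y^SE_{D-|S|}(i\phi^\pm_{t,k})$. Since $D-|S|\ge99Rs\ge13e^2R\sqrt s$, the resulting polynomial $\tilde g$ satisfies, on $Q$,

$$|g-\tilde g|\le(8R)^{2s}e^{-99Rs}\le\frac1{sR}.$$

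*Step 3: counting directions.* The polynomial $y^SE_{D-|S|}(i\phi^\pm_{t,k})$ is a constant multiple of

$$\Big(\prod_{l\in S}\frac\partial{\partial\zeta_l}\Big)E_D\big(i\phi^\pm_{t,\zeta}\big)\Big|_{\zeta=k}.$$

Replace these derivatives by forward differences with step $\theta$. This shows that $\tilde g$ is the uniform limit on $Q$, as $\theta\to0$, of linear combinations of the functions $E_D(i\phi^\pm_{t,\zeta})$. Here $\zeta$ ranges over $\{k+\theta\mathbf 1_S:(k,S)\in\Gamma\}$, a set of at most $|\Gamma|$ points.

For $t\ge1$,

$$\phi^\pm_{t,\zeta}(x)=\pi t\Big(\pm x_1+\frac{2\,\zeta\cdot y}{t\ell_t}\Big),$$

and $t\ell_t$ takes at most $2+2s^2\log(2R)$ values. Including $t=0$, the forms thus have at most $Cs^2\log(2R)|\Gamma|$ different directions. Group the terms by direction and take real parts. By Lemma 3, each direction needs $D+1$ neurons. By (10) and (5), $\operatorname{Re}\tilde g$ is therefore a uniform limit of networks with at most

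$$Cs^3R\log(2R)\,v_{s-1}(R+2\sqrt s)^{s-1}\le Cs^4\log(2R)\,v_s(R+2\sqrt s)^s$$

neurons. ∎

### 5.3 Proof of Theorem 2

Write $\rho=\rho(n,s)$ and $\ell=\log n$. When $\ell\le s$, write $u=\log(es/\ell)\ge1$.

*Upper bound.* Let $f\in H_{\alpha,s}$ and $R>0$. The function

$$f_R(x)=\inf_{y\in Q}\big(f(y)+R^{1-\alpha}|x-y|\big)$$

is $R^{1-\alpha}$-Lipschitz, and $0\le f-f_R\le\sup_{r\ge0}(r^\alpha-R^{1-\alpha}r)\le R^{-\alpha}$. Let $N^+(R)$ count the $k\in\mathbb N_0^s$ with $|k|\le R$. Lemmas 3 and 4(a) give

$$\varepsilon^{(2)}_{n,s}(H_{\alpha,s})\le\tfrac32R^{-\alpha}\qquad\text{whenever }N^+(R)\le n.\tag{11}$$

Suppose first that $\ell\le s$, and take $R^2=\tau=\ell/(8u)$. Since $\sum k_i\le|k|^2$,

$$N^+(R)\le\binom{s+\lfloor\tau\rfloor}{\lfloor\tau\rfloor}\le\big(e(1+s/\tau)\big)^\tau\le(16ue^u)^\tau\le e^{5u\tau}\le n.$$

Combining (11) with the trivial bound $\varepsilon^{(2)}_{n,s}(H_{\alpha,s})\le1$ settles this case.

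If $\ell>s$ and $n^{1/s}\le10$, take $R=\sqrt{s/8}\ge\rho/29$. The preceding calculation with $\ell=s$ gives $N^+(R)\le e^s\le n$.

If $n^{1/s}>10$, take $R=\rho/10>\sqrt s$. By (4) and (5), $N^+(R)\le v_s(3R/2)^s\le n$. In both cases (11) gives the claim.

*Lower bound.* Apply Proposition 3 with $A=\gamma=1$, $\kappa=19$ and $\eta=1/40$. We have $\mathbb E(TZ)^2\ge\mathbb P(|Z|\ge1)>0.3$ and $4e^8/360^2<0.1$. So $\varepsilon_{n,s}(K)\ge0.1$ whenever $N(R)\ge800L$.

Each $f\in K$ satisfies

$$|f(x)-f(y)|\le\min\{2,\kappa\omega|x-y|\}\le2(\kappa\omega)^\alpha|x-y|^\alpha,$$

so $f/(2(\kappa\omega)^\alpha)\in H_{\alpha,s}$. Also $\kappa\omega\le120R$. By (8), there is thus an absolute constant $C_1$ such that, for $R\ge1$,

$$N(R)\ge C_1ns^2\log(2nR)\quad\Longrightarrow\quad\varepsilon_{n,s}(H_{\alpha,s})\ge\tfrac1{20}(120R)^{-\alpha}.\tag{12}$$

Take $R_1=D\sqrt s\,(n\log2n)^{1/s}$ with $D\ge1$. By (4) and (5), $N(R_1)\ge D^sn\log2n$. Moreover $\log(2nR_1)\le(3+\log(Ds))\log2n$. Fix an absolute $D$ such that $D^s\ge C_1s^2(3+\log(Ds))$ for all $s\ge1$. Then (12) applies to $R_1$ for all $n$ and $s$. This proves the lower bound when $\ell>s$.

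Now let $\ell\le s$, and put $t=\lceil D'\rho^2\rceil$, where $D'\ge1$ is an absolute constant chosen below. If $t>s$, then $\sqrt s\le\sqrt{D'}\rho$. Since $(n\log2n)^{1/s}\le2e$, we get $R_1\le2eD\sqrt{D'}\rho$, and the previous paragraph gives the claim.

If $t\le s$, take $R=\sqrt t$. Let $\varphi(x)=x\log(es/x)$, which is increasing on $(0,s]$. Counting the vectors with $t$ entries $\pm1$ and all other entries 0 gives

$$\log N(R)\ge t\log(2s/t)\ge\tfrac12\varphi(t).$$

We have $\varphi(1)=\log(es)$ and $\varphi(\ell/u)\ge\ell$, so $\varphi(\rho^2)\ge\max\{\ell,\log(es)\}$. With $a=t/\rho^2\ge D'$, it follows that

$$\varphi(t)\ge\frac a{1+\log a}\,\varphi(\rho^2)\ge\frac{D'}{1+\log D'}\max\{\ell,\log(es)\}.$$

On the other hand, $R\le\sqrt s$ implies $\log\big(C_1ns^2\log(2nR)\big)\le C\max\{\ell,\log(es)\}$, with $C$ independent of $D'$. So for a sufficiently large absolute $D'$, (12) applies to $R\le\sqrt{2D'}\,\rho$. ∎

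### 5.4 Proof of Theorem 3

Put $R_0=(n/v_s)^{1/s}$. By (5) and the hypotheses,

$$2\pi R_0=(1+o(1))\sqrt{2\pi s/e}\;n^{1/s},\qquad R_0/\sqrt s\to\infty,\qquad\log(nR_0)=e^{o(s)}.\tag{13}$$

Fix $\theta\in(0,1)$.

For the upper bound take $R=(1-\theta)R_0$. For large $s$, the number of neurons required by Proposition 4 is at most $e^{o(s)}(1-\theta/2)^sn\le n$. Since $\theta$ is arbitrary,

$$\limsup\,2\pi R_0\,\varepsilon_{n,s}(H_{1,s})\le\limsup\,2\pi R_0\,\varepsilon^{(2)}_{n,s}(H_{1,s})\le1.$$

For the lower bound take $R=(1+\theta)R_0$, and fix $A,\gamma,\kappa,\eta$ in Proposition 3. For large $s$, (4) gives $N(R)\ge(1+\theta/2)^sn$, while (8) and (13) give $L\le e^{o(s)}n$. Hence $L/N(R)\to0$. Also $K/(\kappa\omega)\subset H_{1,s}$ as soon as $\kappa\omega\ge A$. Therefore

$$\liminf\,2\pi R_0\min\big\{\gamma\,\varepsilon_{n,s}(H_{1,s}),\ \varepsilon^{(2)}_{n,s}(H_{1,s})\big\}\ge\frac{\mathbb E[T_\gamma Z\;T_AZ]-2A\eta}{\kappa(1+\theta)}.$$

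Let $\eta\to0$, $\theta\to0$ and $\kappa\to1$. Taking $\gamma=A\to\infty$ gives

$$\liminf\,2\pi R_0\,\varepsilon^{(2)}_{n,s}(H_{1,s})\ge\mathbb EZ^2=1.$$

Dividing instead by $\gamma$, and letting $\gamma\to0$ and then $A\to\infty$, gives

$$\liminf\,2\pi R_0\,\varepsilon_{n,s}(H_{1,s})\ge\mathbb E|Z|=\sqrt{2/\pi}.$$

The theorem now follows from (13). ∎
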